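\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Sharp bandwidth bounds for dirty derivatives]{Sharp bandwidth bounds for linear output feedback with dirty derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stabilizing state feedback for a linear system in controller normal form remains stabilizing when the derivatives of the output are replaced by dirty derivatives of sufficiently large bandwidth $\sigma$. We determine how large $\sigma$ has to be in the worst case. For multivariable systems whose state consists of the outputs and their derivatives, it suffices that $\sigma>\tau/\ln(1+\tau/h)$, where $h$ and $\tau$ are two frequency response peaks of the state feedback loop. No smaller threshold is valid for all loops with these bounds on the peaks. For single-input single-output plants of order $n\ge4$ without zeros, the worst-case threshold is $M\rho\,n(n+1/\zeta)$ up to absolute constants, where $M\ge2$ bounds the sensitivity peak and the state feedback poles have modulus at most $\rho$ and damping ratio at least $\zeta$. When the gain may depend on $\sigma$, we find the exact bandwidth above which every such plant of given order and spectral radius can be stabilized. The explicit threshold extends to matched nonlinear perturbations that satisfy a small gain condition and, after adding integrators at the inputs, to all stabilizable and detectable linear plants.
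\end{abstract}

\maketitle

\section{Introduction}

Many feedback laws call for time derivatives of a measured output. An ideal differentiator cannot be built, so in practice it is followed by a first-order low-pass filter, and the combination is called a dirty derivative. Its only parameter is the bandwidth $\sigma$ of the filter. A small $\sigma$ introduces lag that can destabilize the loop. A large $\sigma$ amplifies noise, by a factor of order $\sigma^i$ in the $i$-th derivative. The designer therefore needs to know how small $\sigma$ may be.

That some bandwidth suffices is well understood. Lor\'ia \cite{Loria} used dirty derivatives for the output feedback control of Lagrangian systems. Marchi, Fraile and Tabuada \cite[Theorem 4.2]{MFT} treated derivatives of arbitrary order. They proved that, for a single-input single-output linear plant in controller normal form, every stabilizing state feedback remains stabilizing for all large $\sigma$, and they left general controllable and observable plants for future work. Kuang \cite{Kuang} gave a frequency-domain argument based on continuity of roots. Appeltans, Niculescu and Michiels \cite{ANM} gave conditions under which a fast filter preserves or destroys the stability of a multivariable PID loop. The nonlinear separation principles based on high-gain observers \cite{TP,AK} are of the same qualitative kind.

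Less is known about the size of the threshold. The proof in \cite{MFT} yields a bound, but it grows exponentially with the order even for a chain of integrators; see Section~\ref{sec:examples}. For a numerically specified loop one can use small gain estimates for singular perturbations \cite{Sandell}, or compute the exact stability range from an auxiliary eigenvalue problem \cite{Mustafa,GSD}. These methods do not show how the answer depends on the order, the poles or the robustness of the design, and we know of no earlier matching upper and lower bounds.

This paper provides such bounds. Theorem~\ref{thm:main} replaces the existence statement of \cite{MFT} by a closed-form threshold. It holds for multivariable systems, comes with a performance guarantee at every frequency, and is exactly optimal in terms of the two quantities it uses. For the plants of \cite{MFT}, Theorem~\ref{thm:law} expresses the worst-case threshold through the order, the sensitivity peak, and the speed and damping of the poles. Its two bounds match up to an absolute constant when the order is at least four and the allowed peak is at least two. Theorem~\ref{thm:best} shows that, with a well chosen gain, the worst-case bandwidth grows exactly quadratically with the order. Section~\ref{sec:ext} combines Theorem~\ref{thm:main} with classical constructions to cover general linear plants and nonlinear perturbations.

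\section{Preliminaries}

Let $\sigma>0$ and $F(s)=\sigma/(s+\sigma)$. As in \cite[Section 4]{MFT}, the dirty derivatives of a scalar signal $y$ are the signals $\widehat x_1,\widehat x_2,\dots$ defined by:
\begin{equation}\label{eq:dd}
\dot{\widehat x}_1=-\sigma(\widehat x_1-y),\qquad
\dot{\widehat x}_{i+1}=-\sigma(\widehat x_{i+1}-\dot{\widehat x}_i).
\end{equation}
Substituting each equation into the next gives a linear system with input $y$, all of whose eigenvalues equal $-\sigma$. The transfer function from $y$ to $\widehat x_{i+1}$ is $F(s)(sF(s))^i$, so $\widehat x_{i+1}$ approximates $y^{(i)}$. Our analysis rests on the identity:
\begin{equation}\label{eq:shift}
\frac{1}{sF(s)}=\frac1s+\frac1\sigma .
\end{equation}
In the variable $w=1/s$, passing from derivatives to dirty derivatives is a translation by $1/\sigma$ into the right half-plane.

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\norm{\cdot}_\infty$ for its supremum over the imaginary axis, and $\He Z=(Z+Z^*)/2$. A prime denotes the derivative of a function of a complex variable. A polynomial is Hurwitz if all its zeros have negative real part. Stability always means exponential stability.

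\section{Problem Statement}

We consider a plant with outputs $y_1,\dots,y_m$ and any number of inputs, described by:
\begin{equation}\label{eq:plant}
y_j^{(n_j)}=(A_*x+B_*u+d)_j,\qquad j=1,\dots,m.
\end{equation}
Here $n_j\ge1$, the state $x\in\R^n$ lists $y_j,\dot y_j,\dots,y_j^{(n_j-1)}$ for all $j$, the matrices $A_*$ and $B_*$ are real, and $d\in\R^m$ is a disturbance. In state space form, $\dot x=Ax+Bu+Ed$ and $y=Cx$, with $B=EB_*$. Let $\widehat x\in\R^n$ be obtained from $x$ by replacing each entry with its approximation \eqref{eq:dd}. The closed loop is the system of dimension $2n$ formed by these filters and:
\begin{equation}\label{eq:loop}
\dot x=Ax+BK\widehat x+Ed .
\end{equation}
When $A+BK$ is stable, we define the \emph{threshold} of the loop as:
\[
\sigma^*=\inf\{\sigma_0>0:\ \eqref{eq:loop}\text{ is stable for every }\sigma>\sigma_0\}.
\]

Let $\Psi(s)$ be the $n\times m$ block diagonal matrix with blocks $(1,s,\dots,s^{n_j-1})^T$. The plant, the gain and the state feedback loop are represented by the $m\times m$ polynomial matrices:
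\[
a(s)=\diag(s^{n_j})-A_*\Psi(s),\qquad k(s)=B_*K\Psi(s),\qquad p(s)=a(s)-k(s).
\]
As usual for block companion matrices, $\det a(s)=\det(sI-A)$ and $\det p(s)=\det(sI-A-BK)$.

We call the plant, and the loop, \emph{scalar} if there is one output, one input, and $B_*\ne0$. This is the setting of \cite{MFT}, whose main theorem says that $\sigma^*<\infty$. In a scalar loop $a$ can be any real monic polynomial of degree $n$, and $k$ any real polynomial of lower degree. Our goal is to bound $\sigma^*$ from above and from below.

\section{Bandwidth Bounds for Output Feedback}

Suppose that $A+BK$ is stable. If $BK=0$ then $\sigma^*=0$, so we leave this case aside. We associate two frequencies with the state feedback loop:
\begin{equation}\label{eq:htau}
h=\norm{s\,(sk(s))'\,p(s)^{-1}}_\infty,\qquad
\tau=\sup_{\omega\in\R}\ \omega^2\lambda_{\max}\big(\He(p'(\ii\omega)p(\ii\omega)^{-1})\big).
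\end{equation}
For a scalar loop in which $p$ has zeros $\lambda_1,\dots,\lambda_n$, we will see that:
\begin{equation}\label{eq:taupoles}
\tau\le\sum_{j=1}^n\frac{|\lambda_j|^2}{|\re\lambda_j|}.
\end{equation}
Let $X(s)$ and $X_\sigma(s)$ be the transfer matrices from $d$ to $x$ under $u=Kx$ and $u=K\widehat x$, respectively. The following is our main result. All theorems of this section are proved in the appendix.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:plant} with $A+BK$ stable and $BK\ne0$. Then $h$ and $\tau$ are positive and finite, and the closed loop \eqref{eq:loop} is stable for every:
\begin{equation}\label{eq:threshold}
\sigma>\underline\sigma(h,\tau):=\frac{\tau}{\ln(1+\tau/h)}.
\end{equation}
For such $\sigma$, the number $\theta=\frac h\tau(e^{\tau/\sigma}-1)$ is less than one, and:
\begin{equation}\label{eq:recovery}
\norm{X_\sigma(\ii\omega)-X(\ii\omega)}\le\frac{\theta}{1-\theta}\norm{X(\ii\omega)}\qquad\text{for all }\omega\in\R.
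\end{equation}
The threshold is optimal: for all $h_0,\tau_0>0$, the supremum of $\sigma^*$ over the scalar loops of all orders with $h\le h_0$ and $\tau\le\tau_0$ equals $\underline\sigma(h_0,\tau_0)$.
\end{theorem}

The number $\underline\sigma(h,\tau)$ is the logarithmic mean of $h$ and $h+\tau$, which is at most their arithmetic mean. Hence:
\begin{equation}\label{eq:simple}
\sigma^*\le h+\tau/2 .
\end{equation}

We next turn to the usual design specifications. For $M\ge1$, $\rho>0$ and $0<\zeta\le1$, let $\Sigma(n,M,\rho,\zeta)$ be the supremum of $\sigma^*$ over the scalar loops of order $n$ such that:
\[
\norm{a/p}_\infty\le M,\qquad 0<|\lambda|\le\rho\ \text{ and }\ -\re\lambda\ge\zeta|\lambda|\ \text{ for every zero }\lambda\text{ of }p.
\]
The function $a/p$ is the sensitivity of the state feedback loop at the plant input. Linear quadratic regulators, for instance, satisfy the first condition with $M=1$ by Kalman's return difference inequality.

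\begin{theorem}\label{thm:law}
For all $n\ge1$, $M\ge1$, $\rho>0$ and $0<\zeta\le1$:
\[
\Sigma(n,M,\rho,\zeta)\le 7M\rho\,n\Big(n+\frac1\zeta\Big).
\]
There is an absolute constant $c_*>0$ such that, if moreover $n\ge4$ and $M\ge2$:
\[
\Sigma(n,M,\rho,\zeta)\ge c_*M\rho\,n\Big(n+\frac1\zeta\Big).
\]
\end{theorem}

So far the gain was given. One may also choose it so as to reduce the bandwidth. Let $\xi_n$ be the largest zero of the Legendre polynomial $L_n$, and put $\kappa_n=(1+\xi_n)/(1-\xi_n)$.

\begin{theorem}\label{thm:best}
Consider scalar plants of order $n\ge1$, and let $\rho>0$.
\begin{enumerate}
\item If all zeros of $a$ have modulus at most $\rho$, then the gain defined by $p(s)=a(s+2\rho)$ has $\sigma^*\le(\frac83n^2+\frac32n)\rho$.
\item If the zeros of $a$ in the closed right half-plane have modulus at most $\rho$, then for every $\sigma>\kappa_n\rho$ there is a gain, depending on $\sigma$, for which \eqref{eq:loop} is stable.
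\item If $a(s)=(s-\rho)^n$ and $0<\sigma\le\kappa_n\rho$, then no gain makes \eqref{eq:loop} stable. Moreover, $\kappa_n\ge n(n+1)/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (2) and (3) do not require $A+BK$ to be stable. They show that $\kappa_n\rho$ is the exact bandwidth above which all scalar plants of order $n$ and spectral radius at most $\rho$ can be stabilized. By \cite[Theorem 8.1.2]{Szego}, $n\arccos\xi_n$ tends to the first positive zero $j_0\approx2.405$ of the Bessel function $J_0$, so $\kappa_n/n^2\to4/j_0^2\approx0.69$. For large $n$, the fixed gain of part (1) therefore loses less than a factor of four in the worst case.
\end{remark}

\section{Extensions to General and Perturbed Plants}\label{sec:ext}

A controller made only of dirty derivatives of $y$ and a constant gain is itself stable. It cannot stabilize every controllable and observable plant, because some plants, such as $(s-1)/(s(s-2))$, have no stable stabilizing controller \cite{YBL}. The classical device of adding integrators at the inputs \cite{BP,TP} removes this obstruction, and it leads to the multivariable form \eqref{eq:plant}.

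\begin{corollary}
Let $\dot z=A_0z+B_0u$, $y=C_0z$ be stabilizable and detectable. There is an integer $\nu\ge1$ such that its observable part, together with $u^{(\nu)}=v$, is a stabilizable system of the form \eqref{eq:plant}, with input $v$ and with outputs among the components of $(y,u)$. For every stabilizing gain $K$ of this system, the controller $u^{(\nu)}=K\widehat x$ stabilizes the original plant for all $\sigma>\underline\sigma(h,\tau)$.
\end{corollary}

\begin{proof}
The unobservable part is stable and does not act on the rest of the loop, so we may assume observability. Let $C_j$ be the rows of $C_0$, and let $\nu_j$ be the observability indices, so that the rows $C_jA_0^i$ with $0\le i<\nu_j$ form a basis. Discard the outputs with $\nu_j=0$ and take $\nu\ge\max_j\nu_j$. For $i\le\nu$, the signal $y_j^{(i)}$ is $C_jA_0^iz$ plus a linear function of $u,\dots,u^{(i-1)}$. Hence the $y_j^{(i)}$ with $i<\nu_j$ and the $u^{(i)}$ with $i<\nu$ are linear coordinates for the extended system, in which it has the form \eqref{eq:plant}. Integrators at the inputs preserve stabilizability, by the Hautus test. They also make $0$ an eigenvalue, so $BK\ne0$ and Theorem~\ref{thm:main} applies.
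\end{proof}

Dirty derivatives also recover the whole small gain margin of the state feedback, at an explicit cost in bandwidth.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $d=\varphi(t,x)$, where $\varphi$ is continuous, locally Lipschitz in $x$, and satisfies $\norm{\varphi(t,x)}\le\norm{Zx}$ for a constant matrix $Z$. If $\gamma=\norm{ZX}_\infty<1$, then the origin of \eqref{eq:loop} is globally exponentially stable for all $\sigma>\underline\sigma\big(h/(1-\gamma),\tau\big)$.
\end{corollary}

\begin{proof}
The condition on $\sigma$ says that $\theta<1-\gamma$. Identity \eqref{eq:X} in the appendix then gives $\norm{ZX_\sigma}_\infty\le\gamma/(1-\theta)<1$. By the bounded real lemma, there are a positive definite quadratic form $V(x,\widehat x)$ and $c>0$ with $\dot V\le-cV+\norm d^2-\norm{Zx}^2\le-cV$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A chain of integrators}
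Let $a=s^n$ and $p=(s+1)^n$, so that $\tau=n$. Since $|b^n-1|\le n|b-1|$ for $|b|\le1$, we have $|sk|\le n|p|$ on the imaginary axis. Lemma~\ref{lem:bernstein} below gives $h\le n\norm{sp'/p}_\infty=n^2$, and the limit $s\to\infty$ shows that $h=n^2$. The loop is therefore stable for:
\[
\sigma>\frac{n}{\ln(1+1/n)},\qquad\text{and in particular for }\sigma>n^2+\frac n2 .
\]
The bound obtained in \cite[Section 8.1]{MFT} is at least $\frac12\norm{B_*K}^2=\frac12\big(\binom{2n}{n}-1\big)$. For $n=10$ it exceeds $92\,000$, whereas \eqref{eq:threshold} is below $105$.

\subsection{An unstable plant}
Let $a=(s-1)^n$ and $p=(s+1)^n$. The same computation gives $h=2n^2$ and $\tau=n$. Together with Theorem~\ref{thm:best}(3), this locates the threshold within a factor of four at every order:
\[
\frac{n(n+1)}2\le\sigma^*\le2n^2+\frac n2 .
\]

\section{Conclusion}

We have given an explicit bandwidth above which dirty derivatives can replace the derivatives in a stabilizing linear state feedback. For scalar plants, the worst-case cost is linear in the sensitivity peak and in the speed of the poles, and quadratic in the order, with a further term for lightly damped poles. The optimality statements concern classes of loops, and an individual loop may tolerate a smaller bandwidth. We have not determined the sharp dependence on the order for plants with zeros or with several outputs.

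\section{Appendix}

\subsection{The characteristic equation}
We have $(sI-A)\Psi=Ea$ and $C\Psi=I$. The filters have characteristic polynomial $(s+\sigma)^n$ and transfer matrix $F\,\Psi(sF)$. Taking a Schur complement shows that the characteristic polynomial of the closed loop and its transfer matrix are:
\begin{equation}\label{eq:chi}
\chi(s)=(s+\sigma)^n\det\big(a(s)-F\,k(sF)\big),\qquad X_\sigma=\Psi(s)\big(a(s)-F\,k(sF)\big)^{-1},
\end{equation}
where $F=F(s)$. Likewise, $X=\Psi p^{-1}$. Put $\eps=1/\sigma$ and $w=1/s$, and define:
\[
P(w)=\frac{p(1/w)}w,\qquad G(w)=\frac{k(1/w)}w,\qquad
\Delta(w)=\big(G(w+\eps)-G(w)\big)P(w)^{-1}.
\]
By \eqref{eq:shift}, $sF\,k(sF)=G(w+\eps)$. Since $sa(s)=P(w)+G(w)$, we obtain:
\begin{equation}\label{eq:factor}
a(s)-F\,k(sF)=\big(I-\Delta(w)\big)p(s).
\end{equation}
Differentiating, with $d/dw=-s^2\,d/ds$, gives:
\begin{equation}\label{eq:derivs}
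G'(w)P(w)^{-1}=-s(sk)'p^{-1},\qquad P'(w)P(w)^{-1}=-sI-s^2p'p^{-1}.
\end{equation}

For a scalar loop with $p$ Hurwitz, put $\mu_j=-1/\lambda_j$, $T=G/P$ and $\Gamma(w)=\sum_j|w+\mu_j|^{-1}$. Then:
\[
\frac{P'}{P}=\sum_{j=1}^n\frac1{w+\mu_j}-\frac{n+1}w,\qquad \frac{G'}P=T'+T\frac{P'}P .
\]
On the imaginary axis, $h$ is the supremum of $|G'/P|$ and $\tau$ is the supremum of $\re(P'/P)$. Hence:
\begin{equation}\label{eq:scalar}
\tau\le\sup_{\re w=0}\Gamma,\qquad
h\le\sup_{\re w=0}\Big(|T'|+|T|\,\Gamma+(n+1)\Big|\frac Tw\Big|\Big).
\end{equation}
Since $\Gamma\le\sum_j1/\re\mu_j$ on the axis, this proves \eqref{eq:taupoles}.

We will also rescale time in scalar loops. Replacing $a(s)$, $k(s)$ and $\sigma$ by $\alpha^na(s/\alpha)$, $\alpha^nk(s/\alpha)$ and $\alpha\sigma$, where $\alpha>0$, multiplies all eigenvalues by $\alpha$. It multiplies $h$, $\tau$ and $\sigma^*$ by $\alpha$ and leaves $\norm{a/p}_\infty$ unchanged.

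\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection*{Stability and performance}
The matrix $p(s)\diag(s^{-n_j})$ tends to $I$ as $s\to\infty$, and $\det p$ is Hurwitz. Therefore, if $Q$ is a polynomial matrix whose $j$-th column has degree at most $n_j$, then $Qp^{-1}$ is analytic on the closed right half-plane, including at infinity. This applies to $Q=s(sk)'$. With $D=\diag(n_j)$, it also applies to $Q=sDp-s^2p'$, in which the terms of degree $n_j+1$ cancel. Define:
\[
W(s)=(sDp-s^2p')p^{-1}=sD-s^2p'p^{-1}.
\]
We have $\He W(\ii\omega)=\omega^2\He(p'p^{-1})(\ii\omega)$, so $h$ and $\tau$ are finite. Moreover, $h>0$ because $k\ne0$. Also $\tau>0$, because the trace of $\He(p'p^{-1})$ is $\re((\det p)'/\det p)$, which is positive on the imaginary axis.

For $\re s\ge0$, the maximum principle gives $\norm{s(sk)'p^{-1}}\le h$. Applied to the harmonic functions $\re(v^*Wv)$, it also gives $\He W(s)\preceq\tau I$. By \eqref{eq:derivs}, $P'P^{-1}=W(s)-s(D+I)$. Since $\re s$ and $\re w$ have the same sign, we conclude that:
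\begin{equation}\label{eq:two}
\norm{G'P^{-1}}\le h,\qquad \He(P'P^{-1})\preceq\tau I\qquad\text{for }\re w\ge0,\ w\ne0.
\end{equation}

Fix such a $w$, and let $R(t)=P(w+t)P(w)^{-1}$ for $t\ge0$. Then $R(0)=I$ and $dR/dt=(P'P^{-1})(w+t)\,R(t)$. By \eqref{eq:two}, $\frac{d}{dt}\norm{R(t)v}^2\le2\tau\norm{R(t)v}^2$ for every vector $v$, so $\norm{R(t)}\le e^{\tau t}$. It follows that:
\[
\norm{\Delta(w)}=\Big\lVert\int_0^\eps(G'P^{-1})(w+t)\,R(t)\,dt\Big\rVert
\le h\int_0^\eps e^{\tau t}\,dt=\theta .
\]
The inequality $\theta<1$ is equivalent to \eqref{eq:threshold}. When it holds, \eqref{eq:chi} and \eqref{eq:factor} show that $\chi$ has no nonzero root in the closed right half-plane. Also $\chi(0)=\sigma^n\det p(0)\ne0$, so the loop is stable. Finally, $X_\sigma(0)=X(0)$, and for imaginary $s\ne0$:
\begin{equation}\label{eq:X}
X_\sigma(s)=X(s)\big(I-\Delta(1/s)\big)^{-1},\qquad\norm{\Delta(1/s)}\le\theta.
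\end{equation}
The Neumann series gives \eqref{eq:recovery}.

\subsubsection*{A family of extremal loops}
For an integer $q\ge1$, and for $j\in\{0,1\}$, $c>0$ and $0<\zeta<1$, consider the scalar loop of order $n=2q+2+j$ with $a=p+k$ and:
\begin{equation}\label{eq:family}
p(s)=(s+1)^{2+j}(s^2+2\zeta s+1)^q,\qquad k(s)=\frac{2cs}{(s+1)^2}\,p(s).
\end{equation}
Here $T(w)=2cw/(1+w)^2$. Thus $|T|\le c$ on the imaginary axis, and $T(\ii)=c$.

\begin{lemma}\label{lem:family}
For every $\beta>1$ and $c_0>0$ there is $\zeta_0\in(0,1)$ such that, for all $\zeta<\zeta_0$, all $c\ge c_0$ and all $q$ and $j$, the loop \eqref{eq:family} is unstable at:
\[
\sigma=\frac1{\zeta b},\qquad\text{where }b=(1+\beta/c)^{1/q}-1\le\frac{\beta}{cq}.
\]
\end{lemma}

\begin{proof}
The bound on $b$ is Bernoulli's inequality. Suppose that the lemma fails. Then there is a sequence of parameters, with $\zeta\to0$, along which the loop is stable at $\eps=\zeta b$. Put $\omega_0=\sqrt{1-\zeta^2}$ and $w=\ii\omega_0+\zeta z$, where $z$ ranges over a compact subset of $\re z>0$. The constants in $O(\cdot)$ below depend only on this set, $\beta$ and $c_0$.

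We have $cq\eps\le\beta\zeta$, so the segment $[w,w+\eps]$ lies within $O(\zeta)$ of $\ii$. Write:
\[
P(w)=(w+\zeta-\ii\omega_0)^q\,U(w),\qquad
U(w)=\frac{(1+w)^{2+j}(w+\zeta+\ii\omega_0)^q}{w^{n+1}}.
\]
Near $\ii$ we have $U'/U=O(q)$, and $q\eps=O(\zeta)$. Hence:
\[
R:=\frac{P(w+\eps)}{P(w)}=R_0\big(1+O(q\eps)\big),\qquad R_0=\Big(1+\frac b{1+z}\Big)^q,
\]
with $|R_0|\le1+\beta/c_0$. Furthermore, $T(w)=c(1+O(\zeta))$ and $T(w+\eps)-T(w)=O(c\eps)=O(\zeta)$.

The function $f(z)=c(R_0-1)$ is a polynomial in $1/(1+z)$ without constant term. Its coefficients are nonnegative and sum to $\beta$. In particular, $|f(z)|\le\beta/|1+z|$ for $\re z\ge0$. Combining these estimates, we get:
\begin{align*}
\Delta(w)&=\big(T(w+\eps)-T(w)\big)R+T(w)(R-R_0)+T(w)(R_0-1)\\
&=f(z)+O(\zeta).
\end{align*}
On $\re z>-1/2$ we have $|f|\le c((1+b)^{2q}-1)\le2\beta+\beta^2/c_0$. By Montel's theorem, a subsequence of the functions $f$ converges locally uniformly there to an analytic function $f_\infty$. It is real on the real axis, and it satisfies $f_\infty(0)=\beta>1$ and $f_\infty(z)\le\beta/(1+z)$ for $z>0$. Thus $f_\infty$ is not constant and takes the value $1$ at some $z>0$.

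By Hurwitz's theorem, far enough along the subsequence, the equation $\Delta(w)=1$ has a solution with $\re w>0$. By \eqref{eq:factor}, $1/w$ is then an unstable root of $\chi$, a contradiction.
\end{proof}

\subsubsection*{Optimality}
The number $\theta=h\int_0^\eps e^{\tau t}dt$ increases with $h$ and $\tau$. Hence $\sigma^*\le\underline\sigma(h_0,\tau_0)$ whenever $h\le h_0$ and $\tau\le\tau_0$.

For the converse, fix $q\ge1$, $\beta>1$ and $0<\delta<1$. Take \eqref{eq:family} with $j=0$ and $c=h_0/\tau_0$, and let $\zeta\to0$. On the imaginary axis, both numbers $|w+\zeta\pm\ii\omega_0|$ are at least $\zeta$, and one of them is at least $\omega_0$. Hence $\Gamma\le q/\zeta+O(1)$ there. The functions $T'$ and $T/w$ are bounded on the axis and do not depend on $\zeta$, so \eqref{eq:scalar} gives:
\[
\tau\le q/\zeta+O(1),\qquad h\le cq/\zeta+O(1).
\]
Rescale time by $\alpha=(1-\delta)\tau_0\zeta/q$. For small $\zeta$, the new loop has $\tau\le\tau_0$ and $h\le h_0$. By Lemma~\ref{lem:family}, its threshold satisfies:
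\[
\sigma^*\ge\frac{(1-\delta)\tau_0}{q\big((1+\beta\tau_0/h_0)^{1/q}-1\big)} .
\]
The right-hand side tends to $\underline\sigma(h_0,\tau_0)$ as $\delta\to0$, $\beta\to1$ and $q\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:law}}
We use a classical inequality of Bernstein (see \cite{RS}), and include its short proof.

\begin{lemma}\label{lem:bernstein}
Let $p$ be a Hurwitz polynomial of degree $n\ge1$, and let $g$ be a polynomial of degree at most $n$. If $|g|\le M|p|$ on the imaginary axis, then $|g'|\le M|p'|$ there.
\end{lemma}

\begin{proof}
By the maximum principle, $|g/p|\le M$ on the closed right half-plane and at infinity. For complex $\gamma$ with $|\gamma|>M$, the polynomial $g-\gamma p$ is therefore Hurwitz of degree $n$. By the Gauss--Lucas theorem, neither $g'-\gamma p'$ nor $p'$ vanishes on the axis. So $g'/p'$ never takes the value $\gamma$ there.
\end{proof}

By rescaling time, we may assume that $\rho=1$.

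\subsubsection*{Upper bound}
The assumptions give $|\mu_j|\ge1$ and $\re\mu_j\ge\zeta$. Let $w$ be imaginary. Then $\Gamma(w)\le n/\zeta$, and $\Gamma(w)\le2n$ if $|w|\le1/2$.

Put $\tilde a(w)=w^na(1/w)$ and $\tilde p(w)=w^np(1/w)$. The polynomial $\tilde p$ has degree $n$ and zeros $-\mu_j$, and $T=\tilde a/\tilde p-1$. Thus $T(0)=0$ and $|T|\le M+1\le2M$. Lemma~\ref{lem:bernstein} gives:
\[
|T'|\le\Big|\frac{\tilde a'}{\tilde p}\Big|+M\Big|\frac{\tilde p'}{\tilde p}\Big|\le2M\Gamma .
\]
Integrating along the axis from $0$ yields $|T/w|\le4Mn$ for $|w|\le1/2$. For $|w|\ge1/2$, the same bound follows from $|T|\le2M$. Now \eqref{eq:scalar} gives $\tau\le n/\zeta$ and $h\le4Mn/\zeta+4Mn(n+1)$. By \eqref{eq:simple}, and since $4\le2n+2/\zeta$:
\[
\sigma^*\le Mn\Big(4n+4+\frac9{2\zeta}\Big)\le7Mn\Big(n+\frac1\zeta\Big).
\]

\subsubsection*{Lower bound from real poles}
Let $n\ge4$. We show that $\Sigma\ge Mn^2/64$, using $p=(s+1)^n$, which is admissible for every $\zeta$. If $M<7$, take $a=(s-1)^n$. Then $\norm{a/p}_\infty=1$, and Theorem~\ref{thm:best}(3), which is proved independently below, gives $\sigma^*\ge n^2/2\ge Mn^2/64$.

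If $M\ge7$, put $c=(M+1)/2\ge4$ and $a=cs^n-(c-1)(s+1)^n$. Then $\norm{a/p}_\infty\le2c-1=M$. With $\phi(w)=((1+w)^n-1)/w^{n+1}$, we have $G=-c\phi$ and:
\[
\Delta(w)=c\big(1-(1+w)^{-n}\big)\Big(1-\frac{\phi(w+\eps)}{\phi(w)}\Big).
\]
For $2/n\le w\le4/n$ we have $w\le1$ and $(1+w)^n\ge(3/2)^4>5$. Therefore:
\[
-\frac{\phi'(w)}{\phi(w)}=\frac{n+1}w-\frac{n}{1+w}\cdot\frac1{1-(1+w)^{-n}}
\ge\frac nw\Big(1-\frac54\cdot\frac w{1+w}\Big)\ge\frac{3n^2}{32}.
\]
Take $\eps=32/(cn^2)$, which is at most $2/n$. Then $\phi(2/n+\eps)/\phi(2/n)\le e^{-3/c}\le c/(c+3)$, and so:
\[
\Delta(2/n)\ge\frac{12c}{5(c+3)}>1 .
\]
Since $\Delta(w)\to0$ as $w\to+\infty$, the equation $\Delta(w)=1$ has a positive solution, and the loop is unstable. Hence $\sigma^*\ge cn^2/32\ge Mn^2/64$.

\subsubsection*{Lower bound from lightly damped poles}
Let $n\ge4$ and $M\ge2$. Let $\zeta_0$ be the absolute constant given by Lemma~\ref{lem:family} for $\beta=2$ and $c_0=1$. If $\zeta\ge\zeta_0$, then $n+1/\zeta\le(1+1/\zeta_0)n$, and the previous bound already proves the theorem.

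If $\zeta<\zeta_0$, take the loop \eqref{eq:family} of order $n$ with $c=M-1\ge M/2$. It is admissible, since $|a/p|\le1+|T|\le M$ on the axis, and it has $q=\lfloor n/2\rfloor-1\ge n/5$. Lemma~\ref{lem:family} gives $\sigma^*\ge cq/(2\zeta)\ge Mn/(20\zeta)$. Averaging the two lower bounds, we obtain $\Sigma\ge Mn(n+1/\zeta)/128$. \qed

\subsection{Proof of Theorem~\ref{thm:best}}

\subsubsection*{Part (1)}
The zeros $\lambda_j$ of $p$ lie in the disc $|\lambda+2\rho|\le\rho$. On this disc, $|\lambda|\le\frac2{\sqrt3}|\re\lambda|$ and $|\lambda|^2\le3\rho|\re\lambda|$. By \eqref{eq:taupoles}, $\tau\le3n\rho$. For imaginary $s$, we have $|s|/|s-\lambda_j|\le|\lambda_j|/|\re\lambda_j|\le2/\sqrt3$, and every factor of:
\[
\frac ap=\prod_{j=1}^n\Big(1-\frac{2\rho}{s-\lambda_j}\Big)
\]
has modulus at most one, because $\re\lambda_j\le-\rho$. Telescoping the product gives:
\[
\Big|\frac{sk}p\Big|=|s|\,\Big|\frac ap-1\Big|\le\sum_{j=1}^n\frac{2\rho|s|}{|s-\lambda_j|}\le\frac{4n\rho}{\sqrt3}.
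\]
By Lemma~\ref{lem:bernstein}, $h\le\frac{4n\rho}{\sqrt3}\norm{sp'/p}_\infty\le\frac83n^2\rho$. The claim follows from \eqref{eq:simple}.

\medskip
For the other two parts, write $k(s)=\sum_{i<n}k_is^i$. By \eqref{eq:chi}:
\begin{equation}\label{eq:free}
\chi(s)=(s+\sigma)^na(s)-\sum_{i=0}^{n-1}k_i\sigma^{i+1}s^i(s+\sigma)^{n-1-i}.
\end{equation}
As the gain varies, the sum ranges over all real polynomials of degree less than $n$. We borrow two ideas from the study of delayed feedback for real-rooted plants by Balogh, Boussaada, Insperger and Niculescu \cite{BBIN}: differentiating away the free coefficients, and assigning a multiple root. We start with part (3), whose estimate is used in part (2).

\subsubsection*{Part (3)}
If $\chi$ is Hurwitz, then so is $\chi^{(n)}$, by the Gauss--Lucas theorem. By \eqref{eq:free} and Rodrigues' formula, $\chi^{(n)}$ is a nonzero multiple of $L_n\big((2s+\sigma-\rho)/(\sigma+\rho)\big)$. Its largest zero is $\frac12(\rho-\sigma+\xi_n(\sigma+\rho))$, which is negative only if $\sigma>\kappa_n\rho$.

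Put $S=n(n+1)/2$. Recall that $L_n(1)=1$, $L_n'(1)=S$ and $L_n''(1)=S(S-1)/2$. As $\xi$ ranges over the zeros of $L_n$, the positive numbers $1/(1-\xi)$ therefore have sum $S$, and their squares have sum $S^2-L_n''(1)=S(S+1)/2$. The largest of them is at least $(S+1)/2$. Hence $\kappa_n=2/(1-\xi_n)-1\ge S$.

\subsubsection*{Part (2)}
Rescale time so that $\sigma=1$. Then $\rho<1/\kappa_n\le2/(n(n+1))$. We work with power series in $F=1/(s+1)$, and put $J=1/s=F+F^2+\cdots$. For a series $v=\sum_jv_jF^j$, define the seminorm $|v|_1=\sum_{j=0}^n|v_j|$.

\begin{lemma}\label{lem:series}
Let $0<\rho<1/\kappa_n$. Let $g=\prod(1-\lambda J)$ be a real product of at most $n$ factors, each with $\re\lambda\ge0$ and $|\lambda|\le\rho$. Then $|g-1|_1<1$.
\end{lemma}

\begin{proof}
A factor with real $\lambda$ is a convex combination of $1$ and $1-\rho J$. A conjugate pair contributes $1-2\alpha_1\rho J+\alpha_2\rho^2J^2$, where $\alpha_1\ge0$ and $\alpha_1^2\le\alpha_2\le1$. Since $\alpha_2\ge2\alpha_1-1$, the point $(\alpha_1,\alpha_2)$ lies in the quadrilateral with vertices $(0,0)$, $(\frac12,0)$, $(1,1)$ and $(0,1)$. So the pair is a convex combination of $1$, $1-\rho J$, $(1-\rho J)^2$ and $1+\rho^2J^2$. By convexity of the seminorm, it suffices to treat:
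\[
g=v\,(1+\rho^2J^2)^l,\qquad v=(1-\rho J)^i,\qquad i+2l\le n .
\]

For $0\le i,j\le n$, let $f_{i,j}$ be the sum of the coefficients of $F^0,\dots,F^j$ in $(1-\rho J)^i$. The coefficient of $F^j$ in $J(1-\rho J)^i$ is $f_{i,j-1}$ for $j\ge1$. Hence $f_{i+1,j}=f_{i,j}-\rho\sum_{j'<j}f_{i,j'}$, and:
\begin{equation}\label{eq:rec}
f_{i,j}=1-\rho\sum_{i'<i}\ \sum_{j'<j}f_{i',j'} .
\end{equation}
The coefficients of $F^0,\dots,F^n$ in $J^t$ sum to $\binom nt$. By the standard expansion of $L_n$:
\[
f_{n,n}=\sum_{t=0}^n\binom nt^2(-\rho)^t=(1+\rho)^nL_n\Big(\frac{1-\rho}{1+\rho}\Big)>0\qquad\text{for }0\le\rho<1/\kappa_n .
\]
All the $f_{i,j}$ are positive on this interval. Indeed, they equal $1$ at $\rho=0$. At the first value of $\rho$ at which some $f_{i,j}$ vanished, all would be nonnegative, and \eqref{eq:rec} would give $f_{n,n}\le f_{i,j}=0$.

By \eqref{eq:rec}, $v_j=f_{i,j}-f_{i,j-1}\le0$ for $1\le j\le n$. Thus $|v-1|_1=1-f_{i,n}<1$, which settles the case $l=0$. If $l\ge1$, then $n\ge2$ and $i<n$, and:
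\[
\rho|Jv|_1=\rho\sum_{j<n}f_{i,j}=f_{i,n}-f_{i+1,n}<f_{i,n}.
\]
On series without constant term, multiplication by $J$ increases $|\cdot|_1$ by a factor of at most $n-1$. Put $r=(n-1)\rho$. Then $lr\le\frac{n-1}{n+1}$ and $1+r\le\frac{n+1}{n-1}$, so $lr+lr^2\le1$. Consequently:
\[
|g-v|_1\le\rho|Jv|_1\sum_{t=1}^l\binom ltr^{2t-1}\le\rho|Jv|_1\,\frac{lr}{1-lr^2}<f_{i,n}.
\]
Adding $|v-1|_1=1-f_{i,n}$ completes the proof.
\end{proof}

Factor $a=a_-a_+$ into real monic polynomials, where $a_-$ is Hurwitz and $a_+$ has all its zeros in the closed right half-plane. Let $\nu=\deg a_+$. For $\delta\ge0$, Euclidean division gives:
\[
(s+1)^na_+(s)=(s+\delta)^\nu N_\delta(s)+Q_\delta(s),\qquad\deg Q_\delta<\nu,
\]
where $N_\delta$ is monic of degree $n$ and depends continuously on $\delta$. The series $g=a_+(s)/s^\nu$ satisfies the assumptions of Lemma~\ref{lem:series}, and $N_0$ is the polynomial part of $(s+1)^ng$:
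\[
N_0(s)=(s+1)^n\Big(1+\sum_{j=1}^ng_jF^j\Big).
\]
For $\re s\ge0$ we have $|F|\le1$, so the lemma shows that $N_0$ is Hurwitz. Then $N_\delta$ is Hurwitz for small $\delta>0$, and so is:
\[
a_-(s)(s+\delta)^\nu N_\delta(s)=(s+1)^na(s)-a_-(s)Q_\delta(s).
\]
Since $\deg(a_-Q_\delta)<n$, this is the characteristic polynomial \eqref{eq:free} for some gain. \qed

\end{document}
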